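\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\title{Sharp Uniqueness Thresholds for Optimal Birth Control of a Diffusive Size-Structured Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} :
We determine how far uniqueness of the optimal birth control in a linear size-structured model with diffusion can be freed from smallness assumptions. The functional is the total population plus a weighted decreasing cost $g(\beta)$ of the fertility $\beta$, and the deciding quantity is the elasticity $e=\beta g''/|g'|$. Suppose that the two fertility bounds have bounded ratio and that a lifetime-weighted reproduction number is at most $R<1$. If $e>2\sqrt R/(1+\sqrt R)$ on the admissible range, there is a unique optimal control for every weight and horizon. If $e>2\sqrt R/(1-\sqrt R)$, the usual fixed point iteration converges to it from every starting control. Examples with seasonal breeding show that neither constant can be lowered. We also find the exact constants when the number of generations is bounded. With no bound on $R$, the sharp uniqueness constant is $1$. In particular, when the cost is quadratic in the reduction of fertility, uniqueness holds if the control can remove at most half of the natural fertility, while every larger fraction allows a continuum of optimal controls. Finally, we show that for the concave cost of Kumar and Abbas their smallness condition does not imply uniqueness.

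\section{Introduction}

Reducing the fertility of a pest has effects in all later generations. A birth prevented today lowers the benefit of treatment tomorrow, and treatment planned for tomorrow lowers the benefit of preventing a birth today. Efforts spent on different generations can therefore replace one another. For this reason a birth control problem may have several solutions, even when the population model is linear and the cost of treatment is strictly convex.

Optimal control of age-structured populations is treated in \cite{Anita,BI}, and birth control with size structure in \cite{HeLiu,LiuLiu}. The standard route to a unique optimal control combines Ekeland's principle with a contraction estimate for the optimality system. Kumar and Abbas \cite{KA} follow this route for the diffusive model of Kato \cite{Kato}, with running cost $-\rho\beta^2/2$. Their final theorem asserts existence and uniqueness when
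\begin{equation}\label{small}
\frac{M_1M_4+M_2M_3}{c\rho}<1 .
\end{equation}
Here $M_1,M_2$ are Lipschitz constants of the state and the adjoint state with respect to the control, $M_3,M_4$ are their suprema, and $c$ normalizes the adjoint state. More recently, Yu, Wang and Liang \cite{YWL} obtained existence and optimality conditions for bilinear control of age and space structured populations. El Mezegueldy and Dardour \cite{ED} proved uniqueness on every horizon for stable bilinear systems steered to zero with a sparsity term in the cost, again for a large control weight. Examples of non-uniqueness are known for tracking problems \cite{Pighin,CH}.

The closest earlier results that need no smallness come from the theory of positive systems. Kingman \cite{Kingman} proved that the Perron root is log-convex in the logarithms of the matrix entries. Clairambault, Gaubert and Lepoutre \cite{CGL} proved a version for the birth rates of periodic renewal equations. Related convexity properties are used for control in \cite{Col,RB,OKL}. Applied to our problem, this idea gives convexity of the total population in $\log\beta$. It yields uniqueness for a decreasing cost $g$ whose elasticity $e=\beta g''/|g'|$ exceeds $1$, and we claim no novelty for that mechanism.

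In this paper we find the exact amount of convexity that the model has, and we construct examples at the resulting limits. Suppose that the reproduction number, in the sense of Definition \ref{class}, is at most $R$ and that at most $N$ generations are born. The extreme eigenvalues of an explicit $N\times N$ matrix define two numbers $\eta_-\le\eta_+$. For $R<1$ and unrestricted $N$ they are
$$\eta_-=\frac{2\sqrt R}{1+\sqrt R},\qquad \eta_+=\frac{2\sqrt R}{1-\sqrt R}.$$
We show that the total population is convex in $\beta^{1-\eta_-}$, which is stronger than convexity in $\log\beta$. For fertility bounds with bounded ratio, $e>\eta_-$ then gives a unique optimal control (Theorem \ref{unique}), and $e>\eta_+$ gives global convergence of the fixed point iteration (Theorem \ref{sweep}). Both constants are best possible. For every $C^2$ cost with $g'<0$ and $e<\eta_-$ at one point, there is a problem with time-periodic coefficients in which the number of optimal controls grows at least exponentially with the horizon (Theorem \ref{many}). For $\eta_-<e<\eta_+$, there is a problem with a unique optimal control in which the fixed point map is not a contraction in any metric (Theorem \ref{cycle}).

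For quadratic costs we obtain the one-half rule stated in the abstract, and also a condition on the weight that has a sharp constant and involves no Lipschitz constants (Corollaries \ref{quad} and \ref{quadsharp}). The cost of \cite{KA} has $e=-1$. For this cost, the left side of \eqref{small} can be arbitrarily small while every bang-bang control is optimal, so the uniqueness assertion in the March 2021 version of \cite{KA} needs correction (Proposition \ref{concave}).

All thresholds are worst-case thresholds over a class of data. The examples use time-dependent coefficients and, when $R$ is prescribed, short control intervals. We do not determine the thresholds for the smaller class of time-independent data.

Section 2 formulates the model, and Section 3 defines the thresholds and collects auxiliary facts. Section 4 contains the main estimate. It is applied to the control problem in Section 5, and the examples are constructed in Section 6.

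\section{Model Formulation}

Let $\Omega$ be a bounded Euclidean domain with smooth boundary. Put $\Omega_T=(0,T)\times\Omega$ and $Q=(0,s_f)\times\Omega_T$, and write $\xi=(s,t,x)$ for size, time and position. As in \cite{KA}, the density $p=p^\beta$ solves
\begin{equation}\label{model}
\begin{cases}
\partial_tp+\partial_s(\gamma(s,t)p)=k\Delta p-\mu p+f&\text{in }Q,\\
\gamma(0,t)p(0,t,x)=C(t,x)+\int_0^{s_f}(r\beta p)(s,t,x)\,ds&\text{in }\Omega_T,\\
\partial_\nu p=0\ \text{ for }x\in\partial\Omega,\qquad p(s,0,x)=p_0(s,x).
\end{cases}
\end{equation}
Here $\gamma,\mu,\beta$ are the growth, mortality and fertility rates, $r$ is the female ratio, $f$ and $C$ are inflows, and $k>0$. The admissible controls and the controlled region are
$$\U=\{\beta\in L^\infty(Q):\phi_l\le\beta\le\phi_m\},\qquad E=\{\xi\in Q:\phi_l(\xi)<\phi_m(\xi)\}.$$
Inequalities between functions hold almost everywhere. For $\rho>0$, a control is \emph{optimal} if it is a global minimizer on $\U$ of
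\begin{equation}\label{cost}
J(\beta)=P(\beta)+\rho\int_Eg(\xi,\beta(\xi))\,d\xi,\qquad P(\beta)=\int_Qp^\beta\,d\xi .
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\gamma\in C^1([0,s_f]\times[0,T])$ is positive for $s<s_f$, and $\gamma(s_f,\cdot)$ is either positive or identically zero.
\item[(A2)] The functions $\mu,f,C,p_0,r,\phi_l,\phi_m$ are measurable, bounded and nonnegative, with $0<r<1$ and $\phi_l\le\phi_m$.
\item[(A3)] $g(\xi,u)$ is measurable, and is $C^1$ in $u\in[\phi_l(\xi),\phi_m(\xi)]$. Both $g$ and the marginal cost $m(\xi,u)=-\rho\,\partial_ug(\xi,u)$ are bounded, and $m\ge0$.
\end{itemize}
Assumption (A1) covers the two cases of \cite{KA} in which births occur. Up to an additive constant, the functional of \cite{KA} corresponds to $g=-u^2/2$. Its convex counterpart is $g=(\beta^\circ-u)^2/2$, where $\beta^\circ\ge\phi_m$ is the natural fertility.

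For $\eta\ge0$ we consider the following condition.
\begin{itemize}
\item[$(H_\eta)$] There is a constant $\varepsilon>0$ with $\phi_l\ge\varepsilon\phi_m$, and for a.e.\ $\xi\in E$ the function $u\mapsto u^\eta m(\xi,u)$ is strictly decreasing on $[\phi_l(\xi),\phi_m(\xi)]$.
\end{itemize}
Since $m\ge0$, $(H_\eta)$ implies $(H_{\eta'})$ for $0\le\eta'\le\eta$. For a $C^2$ cost with $g'<0$, the required monotonicity holds if the \emph{elasticity}
$$e_g(u)=\frac{u\,g''(u)}{|g'(u)|}$$
exceeds $\eta$ on the admissible interval. Note that $(H_\eta)$ does not depend on $\rho$.

\subsection{Abstract Formulation}

Let $\psi(t;\tau)$ be the size at time $t$ of an individual born at time $\tau$. Thus $\partial_t\psi=\gamma(\psi,t)$ and $\psi(\tau;\tau)=0$, and we follow this curve while $\psi<s_f$ and $t<T$. Let $U_\tau(t)$ be the solution operator, from time $\tau$ to time $t$, of $\partial_tv=k\Delta v-\mu(\psi(t;\tau),t,\cdot)v$ with Neumann conditions. It is a positive contraction on $L^1(\Omega)$. A birth flux $b\in L^1(\Omega_T)$ produces the density
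$$(Vb)(\psi(t;\tau),t,\cdot)=\frac{U_\tau(t)b(\tau,\cdot)}{|\partial_\tau\psi(t;\tau)|},\qquad
|\partial_\tau\psi(t;\tau)|=\gamma(0,\tau)\exp\int_\tau^t\partial_s\gamma(\psi(t';\tau),t')\,dt',$$
with $Vb=0$ at points not reached by these curves. The operator $V:L^1(\Omega_T)\to L^1(Q)$ is positive, and the substitution $s=\psi(t;\tau)$ gives
\begin{equation}\label{volterra}
\|(Vb)(\cdot,t,\cdot)\|_{L^1}\le\int_0^t\|b(\tau,\cdot)\|_{L^1}\,d\tau .
\end{equation}
Let $w_0\in L^1(Q)$, $w_0\ge0$, be the solution of \eqref{model} with $\beta=0$. The mild solution of \cite{Kato,KA} is the solution of
\begin{equation}\label{mild}
p=w_0+VB_\beta p,\qquad B_\beta p=\int_0^{s_f}r\beta p\,ds .
\end{equation}
We set
$$w_n=(VB_\beta)^nw_0,\qquad b_n=B_\beta w_{n-1},\qquad \ell=V^*1,\qquad K_\beta=(B_\beta V)^* .$$
So $w_n=Vb_n$ is the density of generation $n\ge1$, and $K_\beta v=V^*(r\beta v)$ for $v\in L^\infty(\Omega_T)$. The number $\ell(t,x)$ is the expected lifetime, up to time $T$, of an individual born at $(t,x)$. Likewise $K_\beta\ell$ is the expected total lifetime of its children.

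\begin{Definition}\label{class}
Let $0<R<\infty$ and $N\in\{2,3,\dots,\infty\}$. The data belong to $\D(R,N)$ if
$$K_{\phi_m}\ell\le R\,\ell$$
and, in case $N<\infty$, $w_{N+1}=0$ for $\beta=\phi_m$. We also allow the pair $(R,N)=(\infty,\infty)$, for which $\D(\infty,\infty)$ consists of all data.
\end{Definition}

\begin{Remark}
Suppose that $\gamma$ and $\mu$ depend only on size and that $r\phi_m\le\bar\beta(s)$. Then $\ell$ is independent of $x$ and nonincreasing in $t$. Hence one may take for $R$ the usual net reproduction number $\int_0^{s_f}(\bar\beta/\gamma)\exp(-\int_0^s\mu/\gamma)\,ds$, when it is finite. If no individual reproduces within time $A>0$ of its birth, any $N\ge\max\{2,T/A\}$ may be used.
\end{Remark}

\section{Preliminaries}

\begin{Definition}\label{eta}
For finite $R$ and $N$, let
$$\sigma_n=\sum_{j=n}^NR^j,\qquad \Gamma_{ij}=\frac{\sigma_{\max(i,j)}}{\sqrt{\sigma_i\sigma_j}}\quad(1\le i,j\le N),$$
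and define
$$\eta_-(R,N)=1-\lambda_{\min}(\Gamma),\qquad \eta_+(R,N)=\lambda_{\max}(\Gamma)-1 .$$
For $R<1$ put $\eta_\pm(R,\infty)=2\sqrt R/(1\mp\sqrt R)$. For $1\le R\le\infty$ put $\eta_-(R,\infty)=1$ and $\eta_+(R,\infty)=\infty$.
\end{Definition}

For example, $\eta_\pm(R,2)=\sqrt{R/(1+R)}$. If $h\in\mathbb R^N$ and $\zeta_n=\sqrt{\sigma_n}\,h_n$, then
\begin{equation}\label{gram}
\zeta^{\top}\Gamma\zeta=\sum_{i,j}\sigma_{\max(i,j)}h_ih_j=\sum_{n=1}^NR^n(h_1+\dots+h_n)^2 .
\end{equation}

\begin{Lemma}\label{limit}
For finite $R$ and $N$, the numbers $\eta_\pm$ are continuous in $R$ and satisfy $0<\eta_-<1$ and $\eta_-\le\eta_+$. The last inequality is strict if $N\ge3$. Moreover, $\liminf_{N\to\infty}\eta_\pm(R,N)\ge\eta_\pm(R,\infty)$.
\end{Lemma}

\begin{proof}
Continuity is clear. By \eqref{gram}, $\Gamma$ is positive definite. It has trace $N$ and is not the identity, so $0<\eta_-<1$. The matrix $\Gamma-I$ is nonnegative and irreducible, and it is primitive for $N\ge3$. The Perron--Frobenius theorem gives the comparison of $\eta_-$ and $\eta_+$.

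Let $\alpha=\min\{1,\sqrt R\}$. As $N\to\infty$, the leading $M\times M$ block of $\Gamma$ tends to the Kac--Murdock--Szeg\H{o} matrix $(\alpha^{|i-j|})$ of \cite{KMS}. Its Rayleigh quotients at the vectors $((\pm1)^i)_{i\le M}$ are
$$1+2\sum_{d=1}^{M-1}\Big(1-\frac dM\Big)(\pm\alpha)^d .$$
As $M\to\infty$ they tend to $(1\pm\alpha)/(1\mp\alpha)$, read as $\infty$ and $0$ when $\alpha=1$. This proves the last assertion.
\end{proof}

We shall use H\"older's inequality for a positive linear operator $S$ between Lebesgue spaces:
\begin{equation}\label{holder}
S(u^{1-\theta}v^\theta)\le(Su)^{1-\theta}(Sv)^\theta\qquad(u,v\ge0,\ 0<\theta<1).
\end{equation}
It follows by applying $S$ to $u^{1-\theta}v^\theta\le(1-\theta)\lambda^\theta u+\theta\lambda^{\theta-1}v$ and taking the infimum over rational $\lambda>0$. The next lemma is a standard consequence of convex duality.

\begin{Lemma}\label{envelope}
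Let $Y\subset\mathbb R^N$ be a product of nondegenerate compact intervals, and suppose that $\Theta\in C^1(Y)$ is not convex. Then there is $c\in\mathbb R^N$ such that $\Theta(y)+c\cdot y$ has at least two global minimizers on $Y$, and
\begin{equation}\label{cbound}
\min_Y(-\partial_n\Theta)\le c_n\le\max_Y(-\partial_n\Theta)\qquad(1\le n\le N).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\check\Theta$ be the convex envelope of $\Theta$. There is an interior point $\bar y$ with $\check\Theta(\bar y)<\Theta(\bar y)$, since otherwise $\Theta$ would be convex by continuity. By Carath\'eodory's theorem and compactness, $\bar y=\sum\lambda_iy^i$ and $\check\Theta(\bar y)=\sum\lambda_i\Theta(y^i)$ for a finite convex combination with all $\lambda_i>0$. The points $y^i$ are not all equal.

Let $-c$ be a subgradient of $\check\Theta$ at $\bar y$. Then $\Theta(y)+c\cdot y\ge\check\Theta(\bar y)+c\cdot\bar y$ on $Y$, with equality on average over the $y^i$. So every $y^i$ is a minimizer. If \eqref{cbound} failed for some $n$, all minimizers would lie in a single face of $Y$, and so would $\bar y$.
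\end{proof}

\section{Estimates on the Total Population}

We first record the basic properties of the state and of the gradient of $P$.

\begin{Lemma}\label{basic}
For $\beta\in L^\infty(Q)$, the unique solution of \eqref{mild} in $L^1(Q)$ is $p^\beta=\sum_{n\ge0}w_n$, and the series $q^\beta=\sum_{j\ge0}K_\beta^j\ell$ converges in $L^\infty(\Omega_T)$. The function $P$ is smooth on $L^\infty(Q)$, and
$$P'(\beta)\delta=\int_QD^\beta\delta,\qquad D^\beta=r\,p^\beta q^\beta .$$
For controls in $\U$ the following statements hold.
\begin{itemize}
\item[(i)] If $\beta\le\tilde\beta$, then $0\le D^\beta\le D^{\tilde\beta}$.
\item[(ii)] If $\beta_j\to\beta$ in measure, then $p^{\beta_j}\to p^\beta$ and $D^{\beta_j}\to D^\beta$ in $L^1(Q)$.
\item[(iii)] If $\beta_\theta=\beta_0^{1-\theta}\beta_1^\theta$ with $0<\theta<1$, then $D^{\beta_\theta}\le(D^{\beta_0})^{1-\theta}(D^{\beta_1})^\theta$.
\end{itemize}
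\end{Lemma}

\begin{proof}
Iterating \eqref{volterra} gives
$$\|VB_{\beta_n}\cdots VB_{\beta_1}\|_{L^1\to L^1}\le\frac{T^n}{n!}\prod_i\|\beta_i\|_\infty,\qquad
\|K_\beta^j\ell\|_\infty\le\frac{T^{j+1}\|\beta\|_\infty^j}{(j+1)!}.$$
Hence \eqref{mild} has a unique solution, both series converge, and they may be differentiated termwise. By duality,
\begin{equation}\label{dual}
\int_Q(VB_\beta)^jVb=\int_{\Omega_T}b\,K_\beta^j\ell .
\end{equation}
Therefore $P'(\beta)\delta=\sum_{i\ge1}\int_{\Omega_T}q^\beta B_\delta w_{i-1}=\int_QD^\beta\delta$.

Statement (i) follows from positivity. For (ii), dominated convergence and induction give convergence in $L^1$ of each $w_n$. The same holds for each $K_\beta^n\ell$, because $\int|V^*v|\le\int|v|\,V1$. The bounds above control the tails of the series and keep $q^{\beta_j}$ uniformly bounded. For (iii), induction with \eqref{holder} gives the corresponding inequality for each term of the two series. H\"older's inequality for sums then gives it for $p^\beta$ and $q^\beta$.
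\end{proof}

Up to normalization, $q^\beta$ is the trace of the adjoint state at size zero. Statement (iii) is Kingman's log-convexity \cite{Kingman} in the present setting. We write $\overline D=D^{\phi_m}$. By (i),
\begin{equation}\label{upper}
P(\tilde\beta)-P(\beta)\le\int_Q\overline D\,(\tilde\beta-\beta)\qquad\text{for }\beta\le\tilde\beta\text{ in }\U .
\end{equation}
The main estimate compares the second derivative of $P$ with the first.

\begin{Theorem}\label{hessian}
Let the data belong to $\D(R,N)$, and let $\eta_\pm=\eta_\pm(R,N)$. For $\beta\in\U$ and $h\in L^\infty(Q)$ put $\|h\|_\beta^2=\int_Q\beta D^\beta h^2$. Then
\begin{equation}\label{main}
-\eta_-\|h\|_\beta^2\le P''(\beta)[\beta h,\beta h]\le\eta_+\|h\|_\beta^2,
\end{equation}
where the upper bound is asserted when $\eta_+<\infty$.
\end{Theorem}

\begin{proof}
Write $B=B_\beta$, $K=K_\beta$ and $q=q^\beta$. Define $Y_n\ge0$ by
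$$Y_n^2=\int_{\Omega_T}q\,B(h^2w_{n-1}),\qquad\text{so that}\qquad\|h\|_\beta^2=\sum_{n\ge1}Y_n^2 .$$

\emph{Step 1: derivatives of one generation.}
Let dots denote derivatives at $\theta=0$ along the curve $\beta e^{\theta h}$. Then $\dot w_0=\ddot w_0=0$ and
$$\dot w_n=VB(hw_{n-1}+\dot w_{n-1}),\qquad \ddot w_n=V\ddot b_n,\qquad
\ddot b_n=B(h^2w_{n-1}+2h\dot w_{n-1}+\ddot w_{n-1}).$$
We claim that $\ddot w_n\ge0$ and $\dot w_n^2\le w_n\ddot w_n$. If this holds for $n-1$, then for every rational $\lambda$
$$\lambda^2w_n+2\lambda\dot w_n+\ddot w_n
=VB\big((\lambda+h)^2w_{n-1}+2(\lambda+h)\dot w_{n-1}+\ddot w_{n-1}\big)\ge0,$$
which gives the claim for $n$. Consequently
\begin{equation}\label{square}
\ddot b_n\ge B\Big(\big(|h|\sqrt{w_{n-1}}-\sqrt{\ddot w_{n-1}}\big)^2\Big)\ge0 .
\end{equation}
Put $X_0=0$ and $X_n=(\int_Q\ddot w_n)^{1/2}=(\int_{\Omega_T}\ell\,\ddot b_n)^{1/2}$. The chain rule gives
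\begin{equation}\label{sumX}
\sum_{n\ge1}X_n^2=P''(\beta)[\beta h,\beta h]+\|h\|_\beta^2 .
\end{equation}
This proves the theorem when $N=\infty$ and $R\ge1$. From now on either $N<\infty$, or $N=\infty$ and $R<1$. In the second case we define $\Gamma$ using $\sigma_n=R^n/(1-R)$. In the first case $X_n=Y_n=0$ for $n>N$.

\emph{Step 2: the weight of later generations.}
Let $u_j=K^j\ell$. Since $K\ell\le K_{\phi_m}\ell\le R\ell$, we have $u_{j+1}\le Ru_j$. Fix $n\le N$. By \eqref{dual}, $\int b_nu_j=\int w_{n+j}$, so $u_j=0$ on $\{b_n>0\}$ whenever $j>N-n$. We claim that on $\{b_n>0\}$
\begin{equation}\label{tail}
q\le\frac{\sigma_n}{R^n}\,\ell,\qquad K^dq\le\frac{\sigma_{n+d}}{\sigma_n}\,q\quad(1\le d\le N-n).
\end{equation}
The first inequality follows from $u_j\le R^j\ell$. For the second, sum the inequalities $R^iu_j\le R^ju_i$ over $0\le i<d\le j\le N-n$, and add the product $\sum_{j=d}^{N-n}R^j\cdot\sum_{j=d}^{N-n}u_j$ to both sides. This gives
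$$K^dq\,\sum_{j=0}^{N-n}R^j\le q\sum_{j=d}^{N-n}R^j,$$
as required. Observe that $B(h^2w_{n-1})$ vanishes outside $\{b_n>0\}$.

\emph{Step 3: the lower bound.}
For $n\ge2$,
$$\int_Qr\beta\ell\,\ddot w_{n-1}=\int_{\Omega_T}\ddot b_{n-1}K\ell\le RX_{n-1}^2 ,$$
and for $n=1$ the left side is zero. By \eqref{square} and the triangle inequality in $L^2(Q,r\beta\ell\,d\xi)$,
$$\Big(\int_Qr\beta\ell\,h^2w_{n-1}\Big)^{1/2}\le X_n+\sqrt R\,X_{n-1}.$$
Together with \eqref{tail} this yields
\begin{equation}\label{YX}
Y_n^2\le\sigma_nR^{-n}\big(X_n+\sqrt R\,X_{n-1}\big)^2 .
\end{equation}
If $N<\infty$, apply \eqref{gram} to the vector whose $n$th partial sum is $(-1)^nR^{-n/2}X_n$. For the corresponding $\zeta$, the right side of \eqref{YX} is $\zeta_n^2$, and $\zeta^\top\Gamma\zeta=\sum X_n^2$. Hence $\sum X_n^2\ge(1-\eta_-)\sum Y_n^2$. If $N=\infty$, the triangle inequality for sequences gives
$$\sum Y_n^2\le\frac{(1+\sqrt R)^2}{1-R}\sum X_n^2=\frac1{1-\eta_-}\sum X_n^2 .$$
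In both cases \eqref{sumX} gives the lower bound.

\emph{Step 4: the upper bound.}
Differentiating the series for $P$ twice and using \eqref{dual}, we get
$$P''(\beta)[\beta h,\beta h]=2\sum_{1\le i<j\le N}I_{ij},\qquad
I_{ij}=\int_Qr\beta q\,h\,(VB)^{j-i}(hw_{i-1}).$$
By \eqref{holder}, $|(VB)^{j-i}(hw_{i-1})|^2\le w_{j-1}\,(VB)^{j-i}(h^2w_{i-1})$. The Cauchy--Schwarz inequality and \eqref{tail} now give
$$|I_{ij}|\le Y_j\Big(\int_{\Omega_T}B(h^2w_{i-1})\,K^{j-i}q\Big)^{1/2}
\le\sqrt{\frac{\sigma_j}{\sigma_i}}\;Y_iY_j=\Gamma_{ij}Y_iY_j .$$
For finite $N$ the sum is at most $Y^\top(\Gamma-I)Y\le\eta_+\sum Y_n^2$. For $N=\infty$ it is at most
$$2\sum_{d\ge1}R^{d/2}\sum_{i\ge1}Y_iY_{i+d}\le\frac{2\sqrt R}{1-\sqrt R}\sum_{n\ge1}Y_n^2 .$$
This completes the proof.
\end{proof}

\section{Optimal Control Problem}

In this section the data belong to $\D(R,N)$ and $\eta_\pm=\eta_\pm(R,N)$.

\begin{Definition}
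A control $\beta\in\U$ is \emph{stationary} if, for a.e.\ $\xi\in E$,
$$\big(D^\beta(\xi)-m(\xi,\beta(\xi))\big)\,(u-\beta(\xi))\ge0\qquad\text{for all }u\in[\phi_l(\xi),\phi_m(\xi)].$$
\end{Definition}

Every optimal control is stationary. Indeed, $J'(\beta)\delta=\int_E(D^\beta-m(\xi,\beta))\delta$ for admissible directions $\delta$, and one may move $\beta$ towards $\phi_l$ or $\phi_m$ on any measurable subset of $E$.

\begin{Theorem}\label{unique}
If $(H_{\eta_-})$ holds, then there is exactly one stationary control $\beta_*$, and it is the unique optimal control.
\end{Theorem}

\begin{proof}
Write $\eta=\eta_-$ and $\Phi(v)=\int_1^vu^{-\eta}du$ for $\varepsilon\le v\le1$. The substitution $y=\Phi(\beta/\phi_m)$ on $E$ maps $\U$ bijectively onto a bounded, closed and convex subset of $L^2(E)$. A segment $y_\theta$ in this set corresponds to a $C^2$ curve $\beta_\theta$ in $L^\infty(Q)$ with
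$$\frac{d\beta_\theta}{d\theta}=\beta_\theta h_\theta,\qquad \frac{d^2\beta_\theta}{d\theta^2}=\eta\,\beta_\theta h_\theta^2 .$$
Here $h_\theta=(\beta_\theta/\phi_m)^{\eta-1}(y_1-y_0)$ on $E$ and $h_\theta=0$ elsewhere. By Theorem \ref{hessian},
$$\frac{d^2}{d\theta^2}P(\beta_\theta)=P''(\beta_\theta)[\beta_\theta h_\theta,\beta_\theta h_\theta]+\eta\|h_\theta\|_{\beta_\theta}^2\ge0 .$$
So $P$ is convex in $y$. The derivative of $\rho g(\xi,\beta)$ with respect to $y$ is $-\phi_m^{1-\eta}\beta^\eta m(\xi,\beta)$, which is strictly increasing by $(H_\eta)$. Hence $J$ is strictly convex in $y$. It is continuous in $L^2(E)$ by Lemma \ref{basic}(ii) and (A3), so it is weakly lower semicontinuous and has exactly one minimizer.

Now let $\beta_0$ be stationary and $\beta_1\in\U$. Since $h_0$ has the sign of $\beta_1-\beta_0$, the derivative of $J(\beta_\theta)$ at $\theta=0$ is nonnegative. Convexity gives $J(\beta_1)\ge J(\beta_0)$, so $\beta_0$ is the minimizer.
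\end{proof}

Suppose that $m(\xi,\cdot)$ is strictly decreasing. Define $G:\U\to\U$ by
$$(G\beta)(\xi)=\operatorname*{arg\,min}_{\phi_l(\xi)\le u\le\phi_m(\xi)}\big\{D^\beta(\xi)\,u+\rho g(\xi,u)\big\}\qquad(\xi\in E).$$
This is the map of the contraction argument for a convex cost, and its fixed points are the stationary controls. Its iteration is the undamped forward-backward sweep; see \cite{MMH} for a convergence analysis under smallness assumptions in finite dimensions. The value $(G\beta)(\xi)$ is a continuous nonincreasing function of $D^\beta(\xi)$. By Lemma \ref{basic}, $G$ reverses order and is continuous for convergence in measure.

\begin{Theorem}\label{sweep}
If $\eta_+<\infty$ and $(H_{\eta_+})$ holds, then $G^j\beta\to\beta_*$ almost everywhere for every $\beta\in\U$.
\end{Theorem}

\begin{proof}
Since $G^2$ preserves order, $G^{2j}\phi_l$ increases to some $\beta^-$ and $G^{2j}\phi_m$ decreases to some $\beta^+\ge\beta^-$. From $\phi_l\le G\phi_m$ and $G\phi_l\le\phi_m$ we get $G^{2j}\phi_l\le G^{2j+1}\phi_m\le G^{2j+2}\phi_l$. Hence $G\beta^+=\beta^-$, and similarly $G\beta^-=\beta^+$. Both $G^{2j}\beta$ and $G^{2j+1}\beta$ lie between $G^{2j}\phi_l$ and $G^{2j}\phi_m$. It is therefore enough to prove $\beta^-=\beta^+$. The common value is then stationary, and equals $\beta_*$ by Theorem \ref{unique}.

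Let $h=\log(\beta^+/\beta^-)$ on $E$ and $h=0$ elsewhere. This function is bounded. Suppose that $A=\{h>0\}$ has positive measure, and write $D^\pm=D^{\beta^\pm}$. On $A$ we have $G\beta^->\phi_l$ and $G\beta^+<\phi_m$. The definition of $G$ and $(H_{\eta_+})$ give
\begin{equation}\label{gap}
0\le D^-\le m(\xi,\beta^+)<e^{-\eta_+h}m(\xi,\beta^-)\le e^{-\eta_+h}D^+\qquad\text{on }A .
\end{equation}
Put $\beta_\theta=\beta^+e^{-\theta h}$. By Lemma \ref{basic}(iii),
$$\frac{P'(\beta^+)-P'(\beta_\theta)}{\theta}[\beta^+h]\ge\int_A\beta^+hD^+\,\frac{1-(D^-/D^+)^\theta}{\theta}.$$
Let $\theta\downarrow0$. Fatou's lemma and \eqref{gap} yield
$$P''(\beta^+)[\beta^+h,\beta^+h]\ge\int_A\beta^+hD^+\log\frac{D^+}{D^-}>\eta_+\|h\|_{\beta^+}^2 ,$$
where the logarithm is $+\infty$ if $D^-=0$. This contradicts Theorem \ref{hessian}.
\end{proof}

For a quadratic cost, a bound on the strength of the control and a bound on the weight can be combined pointwise. Put $\theta_\pm=\eta_\pm/(1+\eta_\pm)$ whenever $\eta_\pm$ is finite. Then $\theta_-=1/2$ for unrestricted data, and $\theta_-=2\sqrt R/(1+3\sqrt R)$ for $R<1$ and $N=\infty$.

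\begin{Corollary}\label{quad}
Let $g(\xi,u)=(\beta^\circ(\xi)-u)^2/2$, where $\beta^\circ\in L^\infty(Q)$ and $\beta^\circ\ge\phi_m$. Suppose that at almost every point of $E$ at least one of the inequalities
\begin{equation}\label{either}
\phi_l\ge\theta\beta^\circ,\qquad r\,p^{\phi_m}q^{\phi_m}\le(1-\theta)\rho\beta^\circ
\end{equation}
holds. If $\theta=\theta_-$, there is exactly one stationary control, and it is the unique optimal control. If $\eta_+<\infty$ and $\theta=\theta_+$, then in addition $G^j\beta$ converges to it almost everywhere for every $\beta\in\U$.
\end{Corollary}

\begin{proof}
Here $G\beta$ is the pointwise projection of $\beta^\circ-D^\beta/\rho$ onto $[\phi_l,\phi_m]$. Let $\tilde\phi_l=G\phi_m$ and $\tilde\U=\{\beta\in\U:\beta\ge\tilde\phi_l\}$. Where $\tilde\phi_l<\phi_m$, we have
$$\tilde\phi_l=\max\{\phi_l,\beta^\circ-\overline D/\rho\}\ge\theta\beta^\circ\ge\theta\phi_m .$$
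With $\eta=\theta/(1-\theta)$, the function $u^\eta(\beta^\circ-u)$ is strictly decreasing for $u\ge\theta\beta^\circ$. Thus $(H_\eta)$ holds for $\tilde\U$, and Theorem \ref{unique} applies there. So does Theorem \ref{sweep} if $\theta=\theta_+$.

The map $G$ sends $\U$ into $\tilde\U$, and on $\tilde\U$ it agrees with the map of the restricted problem. This gives the assertions on stationary controls and on convergence. Finally, for $\beta\in\U$ put $\tilde\beta=\max\{\beta,\tilde\phi_l\}$. Where $\beta<\tilde\beta$ we have $\tilde\beta\le\beta^\circ-\overline D/\rho$. By \eqref{upper},
$$J(\tilde\beta)-J(\beta)\le\int_E\int_{\beta}^{\tilde\beta}\big(\overline D-\rho(\beta^\circ-u)\big)\,du\,d\xi ,$$
and the right side is negative unless $\beta\in\tilde\U$. So the minimizer on $\tilde\U$ is the unique minimizer on $\U$.
\end{proof}

\section{Sharpness of the Thresholds}

In Lemma \ref{season} and its consequences, $\Omega$, $k>0$ and $\rho>0$ are arbitrary, and $g=g(u)$ does not depend on $\xi$. The examples describe a population in which each generation has its own breeding season. By choosing the lengths of the seasons we can prescribe the price of treating each generation.

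\begin{Lemma}\label{season}
Let $2\le N<\infty$, $\kappa>0$, $0\le a_0<a_1$ and $c\in(0,\infty)^N$, and let $g\in C^1[a_0,a_1]$ be nonincreasing. For $z\in[a_0,a_1]^N$ put
$$\Pi(z)=\sum_{n=1}^N\kappa^nz_1\cdots z_n,\qquad \mathcal J(z)=\Pi(z)+\sum_{n=1}^Nc_ng(z_n).$$
There are data in $\D(\kappa a_1,N)$, independent of $x$, with $[\phi_l,\phi_m]=[a_0,a_1]$ on $E$, and a partition $E=E_1\cup\dots\cup E_N$ into sets of positive measure, such that the controls $\beta_z=\sum_nz_n1_{E_n}$ are admissible and satisfy:
\begin{itemize}
\item[(i)] if $z$ is a global minimizer of $\mathcal J$, then $\beta_z$ is optimal in the whole set $\U$;
\item[(ii)] $D^{\beta_z}=\rho\,\partial_n\Pi(z)/c_n$ on $E_n$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\delta_0=\lambda$ and $\delta_n=\lambda^2c_n/\delta_{n-1}$. Each $\delta_n$ is proportional to $\lambda$, so we can fix $\lambda>0$ with all $\delta_n>\kappa$. Let $L=\max_n\delta_n$ and $I_n=(nL,nL+\delta_n)$ for $0\le n\le N$. Take
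$$\gamma=1,\qquad \mu=f=p_0=0,\qquad s_f=2L,\qquad T=(N+3)L .$$
Let $C=C_01_{I_0}(t)$, where $2LC_0\delta_0=\rho\lambda^2$. Let $r=\kappa/\delta_n$ for $t\in I_n$, $1\le n\le N$, and $r=1/2$ at other times. Define
$$E_n=\{(s,t,x)\in Q:t\in I_n,\ t-s\in I_{n-1}\},\qquad |E_n|=\delta_{n-1}\delta_n|\Omega|=\lambda^2c_n|\Omega| .$$
Let the control bounds be $a_0,a_1$ on $E=\bigcup E_n$, and let both be zero elsewhere.

Generation $n$ is born during $I_n$, and $w_{N+1}=0$. We have $\ell=2L$ on every $I_n$. Also $K_{\phi_m}\ell=\kappa a_1\ell$ on $I_0,\dots,I_{N-1}$, and $K_{\phi_m}\ell=0$ at other times. So the data belong to $\D(\kappa a_1,N)$.

Let $H(t,x',x)$ be the Neumann heat kernel of $k\Delta$, and put $b_0=C$. For any $\beta\in\U$ and $t\in I_n$, $1\le n\le N$,
\begin{equation}\label{flux}
b_n(t,x)=\frac\kappa{\delta_n}\int_{I_{n-1}}\int_\Omega\beta(t-\tau,t,x)H(t-\tau,x',x)\,b_{n-1}(\tau,x')\,dx'd\tau .
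\end{equation}
Choose independent random times $\tau_n$, uniformly distributed in $I_n$. Given these times, let $x_0$ be uniform in $\Omega$, and let $x_1,\dots,x_N$ be the Markov chain with transition densities $H(\tau_n-\tau_{n-1},x_{n-1},\cdot)$. The heat semigroup preserves the uniform distribution, so $(\tau_n-\tau_{n-1},\tau_n,x_n)$ is uniform in $E_n$. Let $Z_n$ be the value of $\beta$ at this point. Iterating \eqref{flux}, we obtain
$$\int_Qw_n=2L\int_{\Omega_T}b_n=\rho\lambda^2|\Omega|\,\kappa^n\,\mathbb E[Z_1\cdots Z_n],\qquad
\int_{E_n}g(\beta)=\lambda^2c_n|\Omega|\,\mathbb E\,g(Z_n).$$
Therefore
$$J(\beta)=\int_Qw_0+\rho\lambda^2|\Omega|\;\mathbb E\,\mathcal J(Z_1,\dots,Z_N).$$
The expectation is at least $\min\mathcal J$, and for $\beta=\beta_z$ it equals $\mathcal J(z)$. This proves (i). For $\beta=\beta_z$, on $E_n$ we have
$$p=\frac{C_0\delta_0}{\delta_{n-1}}\kappa^{n-1}z_1\cdots z_{n-1},\qquad
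q=2L\sum_{j=n}^N\kappa^{j-n}z_{n+1}\cdots z_j,\qquad r=\frac\kappa{\delta_n},$$
with empty products equal to $1$. Multiplying these gives (ii).
\end{proof}

Write $\one=(1,\dots,1)$. If $\sigma_n$ is formed with $\kappa u_0$ in place of $R$, then at the point $u_0\one$
\begin{equation}\label{Pi}
u_0\,\partial_i\Pi=\sigma_i,\qquad \partial_{ii}\Pi=0,\qquad u_0^2\,\partial_{ij}\Pi=\sigma_{\max(i,j)}\quad(i\ne j).
\end{equation}

\begin{Theorem}\label{many}
Let $(R,N)$ be as in Definition \ref{class}. Let $g$ be $C^2$ near $u_0>0$, with $g'(u_0)<0$ and $e_g(u_0)<\eta_-(R,N)$. Then for all $a_0<u_0<a_1$ sufficiently close to $u_0$, there are $T_0>0$ and $T_0$-periodic coefficients, with $[\phi_l,\phi_m]=[a_0,a_1]$ on $E$, having the following property. For every integer $M\ge1$, the problem with horizon $MT_0$ has data in $\D(R,N)$ and has at least $2^M$ optimal controls.

If $(R,N)=(\infty,\infty)$, one may use any interval $[a_0,a_1]\subset(0,\infty)$ with $u_0$ in its interior on which $g$ is $C^2$ and $g'<0$.
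\end{Theorem}

\begin{proof}
Write $e=e_g(u_0)$. By Lemma \ref{limit} we may pass to a subclass and assume that $R$ and $N$ are finite; if $R=\infty$, we first replace it by $1$. Put $\kappa=R/a_1$. For $a_0,a_1$ close to $u_0$ we have $a_0>0$, $g'<0$ on $[a_0,a_1]$, and
\begin{equation}\label{below}
e<\eta_-(\kappa u_0,N).
\end{equation}
For the last assertion of the theorem we obtain \eqref{below} instead by taking $N=2$ and $\kappa$ large.

Use $y_n=g(z_n)$ as coordinates on $[a_0,a_1]^N$, and put $\Theta(y)=\Pi(z)$. Given $h\in\mathbb R^N$, consider the straight line in these coordinates that passes through $z=u_0\one$ with velocity $\dot z=u_0h$. Along it $g''\dot z_n^2+g'\ddot z_n=0$, so $\ddot z_n=e\,u_0h_n^2$ at that point. By \eqref{Pi} and \eqref{gram}, the second derivative of $\Theta$ along the line is
$$\sum_{i\ne j}\sigma_{\max(i,j)}h_ih_j+e\sum_i\sigma_ih_i^2=\zeta^\top\big(\Gamma-(1-e)I\big)\zeta .$$
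By \eqref{below} this is negative for some $h$. Thus $\Theta$ is not convex. Lemma \ref{envelope} provides $c$ for which $\mathcal J$ has two global minimizers. Since $-\partial_n\Theta=\partial_n\Pi/|g'(z_n)|>0$, \eqref{cbound} shows that all $c_n$ are positive. Lemma \ref{season} now gives two optimal controls on some horizon $T_0$.

Extend $r,C,\phi_l,\phi_m$ periodically. Every individual that enters during a period reaches size $s_f$ by the end of that period. Hence on the horizon $MT_0$ the data remain in the same class, and $J$ is a sum of $M$ independent copies of the original functional. Either of the two optimal controls may be chosen in each period.
\end{proof}

\begin{Theorem}\label{cycle}
Let $(R,N)$ be as in Definition \ref{class}. Let $g$ be $C^2$ near $u_0>0$, with $g'(u_0)<0$ and $0<e_g(u_0)<\eta_+(R,N)$. Then for all $a_0<u_0<a_1$ sufficiently close to $u_0$, there are data in $\D(R,N)$, with $[\phi_l,\phi_m]=[a_0,a_1]$ on $E$, for which $G$ has an orbit of exact period two. In particular, no power of $G$ is a strict contraction for any metric on $\U$. If also $e_g(u_0)>\eta_-(R,N)$, the optimal control of this problem is nevertheless unique.
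\end{Theorem}

\begin{proof}
As before, we may assume that $R$ and $N$ are finite. Put $e=e_g(u_0)$ and $\kappa=R/a_1$. Take the interval so short that $a_0>0$, $g'<0<g''$ on it, and $e<\eta_+(\kappa u_0,N)$. Apply Lemma \ref{season} with
\begin{equation}\label{cchoice}
c_n=\partial_n\Pi(u_0\one)/|g'(u_0)| .
\end{equation}
By part (ii) of that lemma, $G\beta_z=\beta_{\mathcal G(z)}$ for a continuous order-reversing map $\mathcal G$ of $[a_0,a_1]^N$ which fixes $u_0\one$. Near this point, $-g'(\mathcal G_n(z))=\partial_n\Pi(z)/c_n$. By \eqref{Pi}, the Jacobian there is
$$-e^{-1}S^{-1/2}(\Gamma-I)S^{1/2},\qquad S=\operatorname{diag}(\sigma_1,\dots,\sigma_N).$$
By the Perron--Frobenius theorem it has a strictly positive eigenvector $v$, with eigenvalue $-\eta_+(\kappa u_0,N)/e<-1$.

For small $\epsilon>0$ the point $z=u_0\one+\epsilon v$ therefore satisfies $\mathcal G^2(z)\ge z$. The sequence $\mathcal G^{2j}(z)$ increases to a fixed point $z^+$ of $\mathcal G^2$. All coordinates of $z^+$ exceed $u_0$, whereas $\mathcal G(z^+)\le u_0\one$. So $\beta_{z^+}$ has exact period two. Every even power of $G$ then has two fixed points, which rules out a contracting power. If $e>\eta_-(R,N)$, then $(H_{\eta_-})$ holds on a short interval and Theorem \ref{unique} applies.
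\end{proof}

\begin{Corollary}\label{quadsharp}
Let $g(u)=(1-u)^2/2$, so that $\beta^\circ=1$.
\begin{itemize}
\item[(i)] In Corollary \ref{quad}, neither $\theta_-$ nor $\theta_+$ can be replaced by a smaller positive number, even if both inequalities in \eqref{either} are assumed on all of $E$.
\item[(ii)] If $0<R<\infty$ and $0\le a<R/(2R+1)$, there are data in $\D(R,2)$, with $[\phi_l,\phi_m]=[a,1]$ on $E$, that have a continuum of optimal controls. Hence the control interval $[a,1]$ guarantees uniqueness for all data if and only if $a\ge1/2$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Let $0<\theta<u_0<\theta_\pm$. Then $e_g(u_0)=u_0/(1-u_0)<\eta_\pm$, so Theorem \ref{many} or Theorem \ref{cycle} applies. In the resulting example, $\overline D/\rho=\partial_n\Pi(a_1\one)/c_n$ on $E_n$. By \eqref{cbound} or \eqref{cchoice}, this tends to $|g'(u_0)|=1-u_0<1-\theta$ as $a_0,a_1\to u_0$. Also $a_0>\theta$ for a short interval. So both inequalities in \eqref{either} hold.

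(ii) In Lemma \ref{season} take $N=2$, $\kappa=R$, $c_1=R(R+1)$ and $c_2=R^3/(R+1)$. Expanding both sides shows that
$$\mathcal J(z)=\frac R{2(R+1)}\big((R+1)z_1+Rz_2-R\big)^2+\text{constant}.$$
The expression being squared is negative at $(a,a)$ and positive at $(1,1)$. It therefore vanishes on a nondegenerate segment in $[a,1]^2$, and every point of this segment gives an optimal control. The last statement follows by taking $R$ large when $a<1/2$, and from Corollary \ref{quad} when $a\ge1/2$.
\end{proof}

We finish with the cost of \cite{KA}. It has $e_g=-1$, so Theorem \ref{many} applies for every $R$ and $N$. The next result gives a valid uniqueness condition for this cost, and shows that \eqref{small} is not one.

\begin{Proposition}\label{concave}
Let $g(u)=-u^2/2$.
\begin{itemize}
\item[(i)] If $2\overline D<\rho(\phi_l+\phi_m)$ on $E$, then $\phi_m$ is the unique optimal control.
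\item[(ii)] For every $\Omega$ and $k$, there are problems with $|E|>0$ and $2\overline D=\rho(\phi_l+\phi_m)$ on $E$ whose optimal controls are exactly the controls with $\beta(\xi)\in\{\phi_l(\xi),\phi_m(\xi)\}$ almost everywhere. For any fixed normalization $c$, the left side of \eqref{small} can be made arbitrarily small in these problems.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) By \eqref{upper} and $\beta\ge\phi_l$,
$$J(\beta)-J(\phi_m)\ge\int_E\Big(\frac\rho2(\phi_l+\phi_m)-\overline D\Big)(\phi_m-\beta),$$
and the right side is positive unless $\beta=\phi_m$.

(ii) Take $s_f=2$, $T=4$, $\gamma=1$, $r=1/2$, $\mu=f=p_0=0$ and $C=1_{(0,1)}(t)$. For $0<\epsilon\le1$ let
$$E=\{1<t<2,\ 0<t-s<1\},\qquad \phi_l=0,\qquad \phi_m=\epsilon1_E,\qquad \rho=2/\epsilon .$$
Only the immigrants reproduce. For every $\beta\in\U$ we have $p^\beta=1$ and $q^\beta=2$ on $E$, so $D^\beta=1$ there. Hence
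$$J(\beta)=J(0)+\int_E\beta\Big(1-\frac\beta\epsilon\Big),$$
and the minimizers are exactly the controls with values in $\{0,\epsilon\}$.

The state and adjoint equations do not contain $\rho$. Since only one generation reproduces, their solutions are bounded affine functions of $\beta$ in $L^\infty$ on the set $0\le\beta\le1_E$. This set contains $\U$ for every $\epsilon\le1$. Thus $M_1,\dots,M_4$ are bounded independently of $\epsilon$, and the left side of \eqref{small} is $O(\epsilon)$.
\end{proof}

\end{document}
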